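\documentclass{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\LP}{\mathbf{LP}}
\newcommand{\OLP}{\textbf{OLP}}
\newcommand{\OPLP}{\textbf{OPLP}}
\newcommand{\OPLPp}{\textbf{OPLP}$^{+}$}

\title{A Short Analysis of Optimism in Bandits with\\ Minimum Aggregated Revenue Constraints}
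\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the contextual bandit in which every arm must earn a prescribed expected revenue, summed over contexts. Ben Yahmed, El Ferchichi, Abeille and Perchet bound the regret of optimistic linear programming by $\cO(\log^2T/\rho^\star)$, where $\rho^\star$ is a gap of the planning problem. They bound its constraint violation by the same quantity plus $\cO(\sqrt{mT\log T})$, where $m$ is the number of binding revenue constraints. We give a short proof of this theorem for the same algorithm, gap and assumptions, with explicit constants and with $\log^{3/2}T$ in place of $\log^2T$. The proof combines a deterministic one-round inequality, valid for arbitrary estimates, with two integrals of Hoeffding's inequality. It uses no Lagrange multipliers and no confidence event. We also show that the companion regret bound for the optimistic-pessimistic algorithm is false, and we recover its rate by a small change to that algorithm.
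\end{abstract}

\section{Introduction}
In a Multi-Armed Bandit (MAB), a learner repeatedly picks one of $K$ arms and sees only the reward of that arm~\cite{auer,ls}. Total reward is often not the only concern. A platform that sends its users to several providers, for example, may have promised each provider a minimum income. If users come in different types, the platform must also learn on which types each promise is cheapest to keep.

Ben Yahmed, El Ferchichi, Abeille and Perchet~\cite{source} model this as a MAB with Aggregated Revenue Constraints (\textbf{MAB-ARC}). Their algorithm \OLP{} solves the planning problem with upper confidence bounds in place of the unknown means. Their main theorem \cite[Theorem~1]{source} states that
\begin{equation}\label{eq:target}
\E[\cR_T]=\cO\Big(\frac{\log^2T}{\rho^\star}\Big),\qquad
\E[\cV_T]=\cO\Big(\frac{\log^2T}{\rho^\star}+\sqrt{mT\log T}\Big),
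\end{equation}
where neither the regret $\cR_T$ nor the violation $\cV_T$ allows cancellation between rounds. Our aim is a simpler proof of~\eqref{eq:target}. All references to~\cite{source} are to its arXiv version.

\subsection{Related Work}
Revenue guarantees without contexts were studied in~\cite{baudry}. For contextual bandits with general constraints, primal-dual methods give regret and violation of order $\sqrt T$ up to logarithms~\cite{slivkins,guo}.

The closest analyses are \cite{gangrade,source,opalp}. Gangrade, Chen and Saligrama~\cite{gangrade} attach a gap to each set of active constraints of a safe linear bandit. They show that activating a wrong set requires a large estimation error, and that activating the right set costs no regret. The proof in~\cite{source} follows this plan. Ben Yahmed~\cite{opalp} extends it to general constraints and obtains $\cO(\log T/\Delta^\star)$ regret for a similar gap $\Delta^\star$. That theorem does not contain~\eqref{eq:target}. It assumes an estimation oracle that, with high probability, is optimistic in every round and has logarithmic total squared error, and its violation bound does not adapt to $m$. We keep the case distinction of these papers, and Lemma~\ref{lem:gap}(i) is a variant of their gap computation.

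Our other tools are also known. The feasible-direction test of optimality is textbook material~\cite[Chapter~3]{bt}. Subtracting a fraction of the gap from each estimation error is the reverse amortization of~\cite{wangchen} and the clipping of~\cite{sj}. Bounding the expected shortfall of an index by integrating a maximal inequality comes from the analysis of MOSS~\cite{moss,switch}. Finally, the optimistic-pessimistic method of~\cite{pacchiano} uses a wider confidence radius for rewards than for constraints. Our counterexample shows what can happen without this precaution.

\subsection{Challenges and Contributions}
The proof of~\eqref{eq:target} in~\cite{source} needs a Lagrangian description of the optimal allocation, two dual sensitivity computations, a confidence set, and bounds on both the sum of the confidence widths and the sum of their squares. Regret and violation are then treated separately, each on a good and a bad event. The confidence set is a delicate point: it is obtained from Hoeffding's inequality for a fixed sample size, whereas the sample sizes are random. At the prescribed level $\delta=1/t$, a union bound over the $t$ possible sizes gives nothing. Our contributions are as follows.
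\begin{enumerate}
\item We bound the regret and the violation of a round together, for \emph{any} matrix of estimates (Lemma~\ref{lem:round}). One small step away from the true optimum replaces the Lagrangian analysis. Working with nearly active constraints removes the separate argument for the arms whose constraints do not bind.
\item Since that lemma does not require optimism, we can take expectations directly. Two one-dimensional integrals (Proposition~\ref{prop:errors}) then give~\eqref{eq:target} in a sharper form (Theorem~\ref{thm:olp}), with the original confidence radius.
\item The second upper bound of~\cite{source}, for the algorithm \OPLP{}, cannot be reproved, because \OPLP{} can have linear regret. We give an instance and a repair (Theorem~\ref{thm:oplp}). The proof of Theorem~\ref{thm:olp} does not use this part.
\end{enumerate}

\section{Problem Statement}
\paragraph{Notations.} The arms form the set $\cK=\{1,\dots,K\}$ with $K\ge2$, and the contexts form a finite set $\cC$. We put $\cJ=\cK\times\cC$, $\kappa=|\cJ|$ and $d=\kappa-|\cC|$. An \emph{allocation} is a matrix $w\in[0,1]^{\cJ}$ with $\sum_kw_{k,c}=1$ for every $c$. Allocations form a polytope of dimension $d$. Inequalities and positive parts of matrices are entrywise.

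\subsection{Setting}
In round $t$ the learner computes an allocation $w(t)$ from the previous rounds. A context $c_t$ is drawn from $(p_c)_{c\in\cC}$, independently of the past, and the arm $k_t$ is drawn from column $c_t$ of $w(t)$. The reward is an independent sample from a distribution attached to $(k_t,c_t)$, with unknown mean $\mu_{k_t,c_t}$. We write $M=\max_{k,c}|\mu_{k,c}|$.

\paragraph{Planning Problem.} For a matrix $U\in\mathbb R^{\cJ}$ let
\[
g_k(U,w)=\sum_{c}p_c\,U_{k,c}\,w_{k,c},\qquad f(U,w)=\sum_kg_k(U,w).
\]
We omit the first argument when it is $\mu$. Given known thresholds $\lambda_k$, define
\[
\LP(U,U'):\quad\text{maximize } f(U,w)\text{ over allocations, subject to } g_k(U',w)\ge\lambda_k\text{ for all }k.
\]
The inequality constraints are indexed by $\cK\cup\cJ$, where $(k,c)$ stands for $w_{k,c}\ge0$. Let $w^\star$ solve $\LP(\mu,\mu)$, let $f^\star=f(w^\star)$, and let $\cI^\star$ be the set of constraints tight at $w^\star$. We put $m=|\cK\cap\cI^\star|$.

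\paragraph{Learning Problem.} The learner is judged by two losses.
\begin{definition}[\textbf{Regret and Violation}]
\[
\cR_T=\sum_{t=1}^T\big(f^\star-f(w(t))\big)_+,\qquad
\cV_T=\sum_{t=1}^T\sum_{k}\big(\lambda_k-g_k(w(t))\big)_+ .
\]
\end{definition}

\subsection{Assumptions}
We work under the three assumptions of~\cite{source}.
\begin{assumption}[\textbf{Noise}]\label{as:noise}
Each centered reward $X$ satisfies $\E[e^{\theta X}]\le e^{\theta^2/2}$ for all $\theta\in\mathbb R$.
\end{assumption}
\begin{assumption}[\textbf{Contexts}]
The learner is given $(p_c)_{c\in\cC}$.
\end{assumption}
\begin{assumption}[\textbf{Regular Planning Problem}]\label{as:lp}
Some allocation satisfies all revenue constraints strictly. Moreover $\LP(\mu,\mu)$ is non-degenerate: $w^\star$ is unique and $|\cI^\star|=d$.
\end{assumption}
This reading of non-degeneracy loses nothing, since otherwise the gap defined below is zero.

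\begin{definition}[\textbf{Margin and Sensitivity}]
Let $\Phi(s)$ be the set of allocations with $g_k(w)\ge\lambda_k+s$ for all $k$, and let $\gamma^\star>0$ be the largest $s$ with $\Phi(s)\ne\emptyset$. Let $S_{\gamma^\star}$ be the Lipschitz constant of $s\mapsto\max_{\Phi(s)}f$ on $[0,\gamma^\star]$, and put $\bar S=\max(1,S_{\gamma^\star})$.
\end{definition}

\section{Optimality Characterization and One-Round Behavior}
\paragraph{Optimality Characterization.} For an allocation $w$ and $s\ge0$, the \emph{nearly active} constraints are
\[
\cA_s(w)=\{k\in\cK:g_k(w)\le\lambda_k+s\}\ \cup\ \{(k,c)\in\cJ:w_{k,c}=0\}.
\]
In this notation the gap of~\cite{source} reads as follows.

\begin{definition}[\textbf{Sub-optimality Gap}]
A \emph{candidate} is a set $\cI\subseteq\cK\cup\cJ$ with $d$ elements. Let $\psi(s,\cI)$ be the set of allocations with $\cI\subseteq\cA_s(w)$ and $g_k(w)\ge\lambda_k-s$ for all $k$. Let $s(\cI)$ be the least $s\ge0$ for which this set is nonempty. Let $\cL(\cI)$ be the Lipschitz constant of $z_\cI(s)=\max_{\psi(s,\cI)}f$ on $[s(\cI),\infty)$. Then
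\[
\rho(\cI)=\max\Big(s(\cI),\ \frac{f^\star-z_\cI(s(\cI))}{\bar S+\cL(\cI)}\Big),\qquad
\rho^\star=\min_{\cI\ne\cI^\star}\rho(\cI),
\]
with $\rho(\cI)=\infty$ if $\psi(s,\cI)$ is empty for every $s$.
\end{definition}
The constants $S_{\gamma^\star}$ and $\cL(\cI)$ are finite because the functions involved are piecewise linear (Fact~\ref{fact:lp}). We call an allocation $w$ an \emph{$s$-solution} if
\[
g_k(w)\ge\lambda_k-s\ \text{ for all }k,\qquad f(w)\ge f^\star-\bar Ss,\qquad|\cA_s(w)|\ge d .
\]
The next lemma is all we need to know about $\rho^\star$.

\begin{lemma}[\textbf{Gap}]\label{lem:gap}
Under Assumption~\ref{as:lp}:
\begin{enumerate}[label=(\roman*),nosep]
\item if $w$ is an $s$-solution and $s<\rho^\star$, then $\cA_s(w)=\cI^\star$;
\item $0<\rho^\star\le\min(2M,\gamma^\star)$.
\end{enumerate}
\end{lemma}

\paragraph{One-Round Behavior.} For a matrix $U$, an allocation $w$ and $a\ge0$, define the \emph{shortfall} and the \emph{clipped surplus} by
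\begin{equation}\label{eq:errors}
x=\max_{k,c}(\mu_{k,c}-U_{k,c})_+,\qquad
B_k(a)=\sum_cp_c\,w_{k,c}\,(U_{k,c}-\mu_{k,c}-a)_+ ,
\end{equation}
and let $B(a)=\sum_kB_k(a)$.

\begin{lemma}[\textbf{One Round}]\label{lem:round}
Let Assumption~\ref{as:lp} hold and let $U\in\mathbb R^{\cJ}$ be arbitrary. Let $w$ be an optimal solution of $\LP(U,U)$, or any allocation if that program is infeasible. With $Z=2B(\rho^\star/4)+8Mx/\rho^\star$,
\[
\big(f^\star-f(w)\big)_+\le Z,\qquad
\sum_k\big(\lambda_k-g_k(w)\big)_+\le Z+\sum_{k\in\cK\cap\cI^\star}B_k(0).
\]
\end{lemma}
The idea is easiest to see when $U\ge\mu$. If the surplus is small, then $w$ activates $\cI^\star$ in $\LP(U,U)$, so under the true means it has no slack in any constraint of $\cI^\star$. A short step from $w^\star$ directly \emph{away} from $w$ is therefore feasible. Such a step cannot increase $f$, which means that $f(w)\ge f^\star$. Both lemmas are proved in Appendix~\ref{app:det}.

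\section{Algorithms}\label{sec:alg}
\paragraph{Confidence Bounds.} Let $n_{k,c}(t)$ and $\hat\mu_{k,c}(t)$ be the number and the average of the rewards of $(k,c)$ seen before round $t$. The bounds of~\cite{source}, at their level $\delta=1/t$, are
\[
U(t)=\hat\mu(t)+\epsilon(t),\quad L(t)=\hat\mu(t)-\epsilon(t),\qquad
\epsilon_{k,c}(t)=\sqrt{\frac{2\ell_t}{n_{k,c}(t)}},\quad\ell_t=\log(2\kappa t).
\]
They are undefined for an unsampled pair, so we follow the usual convention that one sample of each pair is available at the start.\footnote{One may instead give unsampled pairs a fixed index $U_0\ge M$. This creates no shortfall and adds at most $U_0+M$ per pair in Proposition~\ref{prop:errors}(ii). The bounds of Theorem~\ref{thm:olp} then grow by at most $3\kappa(U_0+M)$.} The first two algorithms below are those of~\cite{source}, and the third is our repair.

\begin{description}
\item[\OLP.] Play an optimal solution of $\LP(U(t),U(t))$, or any allocation if it is infeasible.
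\item[\OPLP.] Let $w$ be the choice of \OLP{}, taken at a vertex. Play an optimal solution of $\LP(U(t),L(t))$ if that program is feasible, and fall back on $w$ otherwise.
\item[\OPLPp.] Proceed as in \OPLP{}, but restrict $\LP(U(t),L(t))$ to allocations $w'\ge w/2$.
\end{description}

Let $x(t)$ and $B_k(a;t)$ be the quantities~\eqref{eq:errors} for $U(t)$ and the played allocation $w(t)$. Appendix~\ref{app:prob} proves the following.

\begin{proposition}[\textbf{Estimation Errors}]\label{prop:errors}
Under Assumption~\ref{as:noise}, for every learner, every arm $k$ and every $a>0$,
\[
\text{(i)}\quad\E\sum_{t=1}^Tx(t)\le\ell_T^{3/2},\qquad\qquad
\text{(ii)}\quad\E\sum_{t=1}^TB_k(a;t)\le\frac{16\,|\cC|\,\ell_T}{a}.
\]
\end{proposition}

\section{Main Results}
\subsection{Guarantees for Optimism}
\begin{theorem}[Upper bounds for \OLP]\label{thm:olp}
Under Assumptions~\ref{as:noise}--\ref{as:lp}, for every $T\ge1$, \OLP{} satisfies
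\begin{align*}
\E[\cR_T]&\le\frac{128\,\kappa\,\ell_T+8M\ell_T^{3/2}}{\rho^\star},\\
\E[\cV_T]&\le\frac{128\,\kappa\,\ell_T+8M\ell_T^{3/2}}{\rho^\star}+8\sqrt{m\,|\cC|\,T\,\ell_T}.
\end{align*}
In particular, \eqref{eq:target} holds for $T\ge2$ with constants that depend only on $\kappa$ and $M$.
\end{theorem}
The proof, in Appendix~\ref{app:olp}, substitutes Proposition~\ref{prop:errors} into Lemma~\ref{lem:round}.

\paragraph{Discussion.} The leading regret term in the proof of~\cite{source} is $\kappa^2\log^2T/\rho^\star$, and it comes from squaring the confidence widths. Clipping reduces it to $\kappa\ell_T/\rho^\star$. The same estimate at another level $a$ gives the $\sqrt T$ term. The term $\ell_T^{3/2}$ pays for the rounds in which optimism fails. With $\delta=1/t^2$, the same computation makes the expected shortfalls summable, and the regret becomes $\cO(\log T/\rho^\star)$.

\subsection{Guarantees for Pessimism}
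Theorem~2 of~\cite{source} asserts that, on a fixed instance, \OPLP{} has regret $\cO(\log^2T+\sqrt{mT\log T})$ and violation $\cO(\log^2T)$. Only the second rate is correct.

\begin{theorem}[Failure and repair of \OPLP]\label{thm:oplp}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item There is an instance satisfying Assumptions~\ref{as:noise}--\ref{as:lp} on which \OPLP{} has $\E[\cR_T]\ge T/4$ for every $T$.
\item On every fixed instance satisfying these assumptions, both \OPLP{} and \OPLPp{} have $\E[\cV_T]=\cO(\log^{3/2}T)$, and \OPLPp{} has $\E[\cR_T]=\cO(\log^{3/2}T+\sqrt{mT\log T})$.
\end{enumerate}
\end{theorem}
Part (ii) is proved in Appendix~\ref{app:oplp} and part (i) in Appendix~\ref{app:counter}.

\paragraph{Discussion.} Under \OPLP{}, a rarely sampled pair gets a bonus in the objective and a penalty in its revenue constraint. When that constraint is expensive the penalty is the larger effect, and the pair may never be sampled again. The argument of~\cite{source} bounds the cost of pessimism by the confidence width of the \emph{played} allocation, but this cost depends on the width near $w^\star$. The restriction $w'\ge w/2$ keeps half of the exploration of \OLP{}.

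\section{Limitations and Future Work}
The constants in Theorem~\ref{thm:oplp}(ii) depend on the instance. We do not claim the explicit dependence on $\gamma^\star$ stated in \cite[Theorem~2]{source}. We also do not revisit the lower bounds of~\cite{source}, which rest on separate two-point arguments. Lemma~\ref{lem:round} needs every constraint outside $\cI^\star$ to be slack at $w^\star$, and it would be useful to have an equally short treatment of degenerate programs.

\section*{Conclusion}
Both guarantees of \OLP{} follow from one deterministic comparison between the estimated and the true linear program. The comparison tolerates estimates that are not optimistic, so the probabilistic work reduces to the expectations of a shortfall and a clipped surplus.

\appendix
\section*{Appendices}
Appendices~\ref{app:facts}--\ref{app:olp} contain the whole proof of Theorem~\ref{thm:olp}. Appendices~\ref{app:oplp} and~\ref{app:counter} concern Theorem~\ref{thm:oplp} only.

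\section{Useful Facts}\label{app:facts}
\begin{fact}[{\cite[Chapter~2 and Section~5.2]{bt}}]\label{fact:lp}
Consider a feasible linear program over allocations. Its optimal solutions are the convex combinations of its optimal vertices, and at least $d$ inequality constraints are tight at each vertex. If the right-hand sides are affine in a parameter $s$, then on the interval of feasible $s$ the optimal value is continuous and piecewise linear, with finitely many pieces.
\end{fact}

\begin{fact}[Maximal Hoeffding inequality]\label{fact:hoeffding}
Let $\bar X_n$ be the average of the first $n$ terms of an i.i.d.\ sequence satisfying Assumption~\ref{as:noise}. For all real $N,\theta>0$,
\[
\Prob(\exists n\ge N:\ \bar X_n\ge\theta)\le e^{-N\theta^2/2},
\]
and the same holds for $-\bar X_n$.
\end{fact}
Indeed, on this event the nonnegative supermartingale $\exp(n\theta\bar X_n-n\theta^2/2)$, which starts at $1$, reaches $e^{N\theta^2/2}$. Ville's inequality gives the bound.

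\section{Gap and One-Round Behavior}\label{app:det}
Fix a vertex $\bar v$ of $\Phi(\gamma^\star)$ that maximizes $f$. By definition of $\bar S$, we have $0\le f^\star-f(\bar v)\le\bar S\gamma^\star$.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
(i) Let $\cI$ be any $d$-element subset of $\cA_s(w)$. Then $w\in\psi(s,\cI)$, so $s(\cI)\le s$ and
\[
f^\star-\bar Ss\le f(w)\le z_\cI(s)\le z_\cI(s(\cI))+\cL(\cI)\,s .
\]
Hence $\rho(\cI)\le s<\rho^\star$, and $\cI=\cI^\star$. As this holds for every such subset, $\cA_s(w)=\cI^\star$.

(ii) If $\rho(\cI)=0$, then $\psi(0,\cI)$ contains an optimal allocation. This allocation is $w^\star$, so $\cI=\cI^\star$. Thus $\rho^\star>0$.

Every allocation with entries in $\{0,1\}$ is a $2M$-solution. These allocations do not all have the same zeros, so (i) gives $\rho^\star\le2M$.

Finally, $\bar v$ is a $\gamma^\star$-solution. If $\gamma^\star<\rho^\star$, then $\cA_{\gamma^\star}(\bar v)=\cI^\star$ by (i). For small $\eta>0$, the matrix $\bar v+\eta(\bar v-w^\star)$ is then an allocation with $g_k>\lambda_k+\gamma^\star$ for every $k$. This contradicts the definition of $\gamma^\star$.
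\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Both losses are at most $\sum_k|g_k(w^\star)-g_k(w)|\le2M$. We may therefore assume $x\le\rho^\star/4$, and then $x\le\gamma^\star$. Put
\[
v=w^\star+\frac{x}{\gamma^\star}(\bar v-w^\star),\qquad\sigma=\frac{f^\star-f(\bar v)}{\gamma^\star}.
\]
Then $v\in\Phi(x)$ and $f(v)=f^\star-\sigma x$. Also $\sigma\le\bar S$, and $1+\sigma\le4M/\rho^\star$ by Lemma~\ref{lem:gap}(ii).

Replacing $\mu$ by $U$ lowers $f$ and each $g_k$ by at most $x$. So $v$ is feasible for $\LP(U,U)$, and $w$ is an optimal solution of that program. The claimed inequalities have left sides convex in $w$ and right sides affine in $w$, so we may assume that $w$ is a vertex. Write $b=B(0)$. From $g_k(U,w)\ge\lambda_k$ and $f(U,w)\ge f(U,v)\ge f(v)-x$ we get
\begin{equation}\label{eq:basic}
\lambda_k-g_k(w)\le B_k(0)\ \text{ for all }k,\qquad f^\star-f(w)\le b+(1+\sigma)x .
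\end{equation}
Let $\cI$ be the set of constraints of $\LP(U,U)$ that are tight at $w$. Then $|\cI|\ge d$, and
\begin{equation}\label{eq:tight}
g_k(w)\le\lambda_k+x\le g_k(v)\ \text{ for }k\in\cK\cap\cI,\qquad
w_{k,c}=0\le v_{k,c}\ \text{ for }(k,c)\in\cJ\cap\cI .
\end{equation}
With $s=b+2x$, \eqref{eq:basic} and \eqref{eq:tight} show that $\cI\subseteq\cA_s(w)$ and that $w$ is an $s$-solution.

\emph{Large surplus: $b\ge\rho^\star/2$.} Since $b\le\rho^\star/4+B(\rho^\star/4)$, we have $b\le2B(\rho^\star/4)$. Both claims follow from~\eqref{eq:basic}.

\emph{Small surplus: $b<\rho^\star/2$.} Now $s<\rho^\star$, so Lemma~\ref{lem:gap}(i) gives $\cI=\cA_s(w)=\cI^\star$. No arm outside $\cA_s(w)$ is below its threshold, so the violation bound follows from~\eqref{eq:basic}. For the regret, consider
\[
w^\star+\eta\,(v-w).
\]
Its columns sum to one. It satisfies the constraints of $\LP(\mu,\mu)$ in $\cI^\star$ by~\eqref{eq:tight}. For small $\eta>0$ it satisfies the others too, since they are slack at $w^\star$. Optimality of $w^\star$ gives $f(v)\le f(w)$, that is, $f^\star-f(w)\le\sigma x\le Z$.
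\end{proof}

\section{Estimation Errors}\label{app:prob}
\begin{proof}[Proof of Proposition~\ref{prop:errors}]
Fix a pair $(k,c)$, draw its sequence of rewards in advance, and let $\bar X_n$ be the average of the first $n$ centered rewards. Then $U_{k,c}(t)-\mu_{k,c}=\bar X_n+\sqrt{2\ell_t/n}$ with $n=n_{k,c}(t)$. Note that $\ell_t\ge\log(4t)\ge1+\log t$.

(i) The shortfall $(\mu_{k,c}-U_{k,c}(t))_+$ is the length of the set of $\theta$ with $\sqrt{2\ell_t/n}\le\theta\le-\bar X_n$. A given $\theta>0$ can lie in this set only if $-\bar X_n\ge\theta$ for some $n\ge\max(1,2\ell_t/\theta^2)$. By Fubini's theorem and Fact~\ref{fact:hoeffding},
\[
\E\,(\mu_{k,c}-U_{k,c}(t))_+\le\int_0^\infty\min\big(e^{-\ell_t},e^{-\theta^2/2}\big)\,d\theta
\le\Big(\sqrt{2\ell_t}+\frac1{\sqrt{2\ell_t}}\Big)e^{-\ell_t}\le\frac{\sqrt{\ell_t}}{\kappa t}.
\]
Sum over the $\kappa$ pairs and use $\sum_{t\le T}1/t\le\ell_T$.

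(ii) Given the past, the pair $(k,c)$ is drawn in round $t$ with probability $p_cw_{k,c}(t)$. Each value of $n$ occurs in at most one of its draws. So this pair contributes to the expectation at most
\[
\sum_{n\ge1}\E\Big(\bar X_n+\sqrt{2\ell_T/n}-a\Big)_+=\int_a^\infty\sum_{n\ge1}\Prob\Big(\bar X_n+\sqrt{2\ell_T/n}>\theta\Big)\,d\theta .
\]
For $n>8\ell_T/\theta^2$ the event requires $\bar X_n\ge\theta/2$, which has probability at most $e^{-n\theta^2/8}$. The inner sum is thus at most $8\ell_T/\theta^2+8/\theta^2\le16\ell_T/\theta^2$. Integrate and sum over $c$.
\end{proof}

\section{Upper Bounds for \OLP}\label{app:olp}
\begin{proof}[Proof of Theorem~\ref{thm:olp}]
Apply Lemma~\ref{lem:round} in each round, and let $Z(t)$ be the value of $Z$ in round $t$. By Proposition~\ref{prop:errors},
\[
\E\sum_{t=1}^TZ(t)\le2K\cdot\frac{16|\cC|\ell_T}{\rho^\star/4}+\frac{8M\ell_T^{3/2}}{\rho^\star}
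=\frac{128\kappa\ell_T+8M\ell_T^{3/2}}{\rho^\star}.
\]
This bounds the regret, and also the violation if $m=0$. Otherwise, the weights $p_cw_{k,c}(t)$ sum to one over $\cJ$, so for every $a>0$
\[
\E\sum_{t=1}^T\sum_{k\in\cK\cap\cI^\star}B_k(0;t)\le aT+\E\sum_{t=1}^T\sum_{k\in\cK\cap\cI^\star}B_k(a;t)\le aT+\frac{16\,m|\cC|\ell_T}{a}.
\]
Take $a=4\sqrt{m|\cC|\ell_T/T}$.
\end{proof}

\section{Upper Bounds for the Pessimistic Algorithms}\label{app:oplp}
\begin{proof}[Proof of Theorem~\ref{thm:oplp}(ii)]
Fix a round and drop $t$. Let $w$ be the choice of \OLP{} and $w'$ the allocation played. Put
\[
D=\max(U-\mu,\ \mu-L),\qquad
y=\max_{k,c}\max(\mu_{k,c}-U_{k,c},\ L_{k,c}-\mu_{k,c},\ 0),\qquad
s=f(D,w)+2y,
\]
where the first maximum is entrywise, so that $D\ge0$. Proposition~\ref{prop:errors}, applied to the rewards and to their negatives, gives
\begin{equation}\label{eq:twosided}
\E\sum_{t\le T}y\le2\ell_T^{3/2},\qquad\E\sum_{t\le T}f\big((D-a)_+,w'\big)\le\frac{32\kappa\ell_T}{a}\quad(a>0).
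\end{equation}
Call the round \emph{regular} if $6s<\rho^\star$.

\emph{Irregular rounds.} If a round is irregular and $w\le2w'$, then
\[
\rho^\star/12\le2f\big((D-\rho^\star/12)_+,w'\big)+2y .
\]
By~\eqref{eq:twosided}, the expected number of such rounds is $\cO(\log^{3/2}T)$, and each costs at most $2M$ in either loss. The condition $w\le2w'$ holds in all rounds of \OPLPp{} and in the fallback rounds of \OPLP{}.

\emph{Regular rounds need no fallback.} By the proof of Lemma~\ref{lem:round}, $w$ is an $s$-solution, since this property persists when $s$ increases. Let $v$ be a vertex of $\Phi(4s)$ that maximizes $f$. It is a $4s$-solution. Lemma~\ref{lem:gap} gives $\cA_s(w)=\cA_{6s}(w)=\cA_{4s}(v)=\cI^\star$.

Consider $w_\eta=w+\eta(w-v)$ for $\eta\in[0,1]$. Its entries in $\cJ\cap\cI^\star$ vanish, $|g_k(w_\eta)-\lambda_k|\le6s$ for $k\in\cK\cap\cI^\star$, and $f(w_\eta)\ge f^\star-2\bar Ss$. At $\eta=0$, all other entries are positive and all other arms have $g_k>\lambda_k+6s$. Suppose one of these strict inequalities fails at a first $\eta\le1$. Then $w_\eta$ is a $6s$-solution with $\cA_{6s}(w_\eta)\ne\cI^\star$, contrary to Lemma~\ref{lem:gap}. Hence $2w-v\ge0$.

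The allocation $v'=(v+w)/2$ therefore satisfies $w/2\le v'\le3w/2$, and for every $k$
\[
g_k(L,v')\ge g_k(v')-\tfrac32f(D,w)\ge\lambda_k+\tfrac12(4s-s)-\tfrac32s=\lambda_k .
\]
So $v'$ is feasible for the pessimistic program of either algorithm.

\emph{Violation.} Fallback rounds are irregular and have been counted. In every other round $g_k(L,w')\ge\lambda_k$ for all $k$, so the violation is at most $y$. Conclude by~\eqref{eq:twosided}.

\emph{Regret of \OPLPp.} In a regular round $f(U,w')\ge f(U,v')$, so
\[
f^\star-f(w')\le\tfrac52\bar Ss+y+f(D,w')=\cO\big(f(D,w')+y\big),
\]
where we used $w\le2w'$. By~\eqref{eq:twosided} with $a=\sqrt{\ell_T/T}$, the expected total is $\cO(\sqrt{T\log T})$. This settles the case $m\ge1$.

If $m=0$, then in a regular round $g_k(L,w)\ge g_k(w)-s>\lambda_k$ for all $k$. So $w$ is feasible for the pessimistic program, and $f(U,w')\ge f(U,w)$. Since $L\le U$, it follows that $w'$ is optimal for $\LP(U,U)$. Lemma~\ref{lem:round} applies to $w'$, and Proposition~\ref{prop:errors} bounds the expected total by $\cO(\log^{3/2}T)$.
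\end{proof}

\section{Counterexample to the Regret Bound for \OPLP}\label{app:counter}
\begin{proof}[Proof of Theorem~\ref{thm:oplp}(i)]
Take two equally likely contexts and deterministic rewards with the following values.
\begin{center}
\begin{tabular}{c|cc|c}
\toprule
Arm $k$&$\mu_{k,1}$&$\mu_{k,2}$&$\lambda_k$\\
\midrule
1&3&320&1\\
2&1&80&10\\
\bottomrule
\end{tabular}
\end{center}
Write $\alpha=w_{2,1}$ and $\beta=w_{2,2}$. The constraint of arm 2 is $\alpha+80\beta\ge20$, and
\begin{equation}\label{eq:example}
2f(w)=263+\alpha-3(\alpha+80\beta-20).
\end{equation}
The unique optimum is $(\alpha,\beta)=(1,19/80)$, with $f^\star=132$ and $\cI^\star=\{2,(1,1)\}$. The point $(0,1/2)$ is strictly feasible. So all three assumptions hold.

Call a round \emph{stuck} if $n_{2,1}=1$ and the radii of the other three pairs are at most $40$. Round $1$ is stuck. In a stuck round,
\[
\epsilon_{2,1}>2,\qquad L_{2,2}\in[40,80],\qquad
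q:=\frac{U_{1,2}-U_{2,2}}{L_{2,2}}\ge\frac{240-\epsilon_{2,2}}{80-\epsilon_{2,2}}\ge3 .
\]
Without the constraint of arm 1, $\LP(U,L)$ amounts to minimizing
\[
q\,(L_{2,1}\alpha+L_{2,2}\beta)+(U_{1,1}-U_{2,1}-qL_{2,1})\,\alpha
\quad\text{subject to}\quad L_{2,1}\alpha+L_{2,2}\beta\ge20 .
\]
The last coefficient in the objective is at least $(2-\epsilon_{2,1})+3(\epsilon_{2,1}-1)>0$. So the unique minimizer is $\alpha=0$, $\beta=20/L_{2,2}\in[1/4,1/2]$. It satisfies the omitted constraint, as $g_1(L,w)\ge(-37+140)/2>1$, so \OPLP{} plays it. By~\eqref{eq:example} the round has regret at least $1/2$. The pair $(2,1)$ is not drawn, and each other pair is drawn with probability at least $1/8$.

Suppose $t$ is the first round that is not stuck. Then one of those three pairs has $1\le n_{k,c}(t)<\log(8t)/800$. This forces $t>e^{800}/8$, and so $n_{k,c}(t)\le(t-1)/16$. As long as rounds are stuck, the draws of each of the three pairs can be coupled to dominate independent Bernoulli$(1/8)$ trials. By Hoeffding's inequality, the probability that some round is not stuck is at most
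\[
\sum_{t>e^{800}/8}3e^{-(t-1)/128}<\tfrac12 .
\]
With probability at least $1/2$ all rounds are stuck, and then $\cR_T\ge T/2$. Hence $\E[\cR_T]\ge T/4$.
\end{proof}

\end{document}
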